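\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\df}{\operatorname{df}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\bbf}{\mathbf{f}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\title{A Short Proof That Randomization Improves\\ Greedy Model Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit ensembles of forward selection in which every step searches a random subset of the features. Chen, Klusowski, Tan, and Yu proved that, for an orthogonal design with sufficiently many features, a suitable subset size lowers expected training error by an explicit amount. We give a shorter, self-contained proof. It measures both the cost and the benefit of subsampling by one number, the probability that a randomized run selects a different model from the greedy one, and it needs no case distinction. The argument also weakens the hypotheses and strengthens the bound. For completeness, we prove the accompanying comparisons of degrees of freedom and prediction error.
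\end{abstract}

\section{Introduction}

A random forest \citep{breiman2001random} averages many greedily grown trees, each of which may inspect only $m$ of the $p$ features when it chooses a split. The usual account of this restriction is that it lowers the variance of the average \citep{hastie2009elements}.

\citet{mentch2020randomization} interpreted feature subsampling as regularization and carried it over to forward selection (FS), while \citet{lejeune2020implicit} related ensembles of ordinary least squares (OLS) fits to ridge regression. Later work has examined other effects. \citet{curth2024random} and \citet{liu2025randomization} gave evidence that subsampling can lower bias, and \citet{ma2026feature} showed that it improves stability under the removal of a feature.

The work closest to ours is \citet{chen2025understanding}. They compare FS($k$), forward selection stopped after $k$ steps, with its ensemble version EFS($k,m$) under an orthogonal design. Their main theorem (Theorem~4.1 there) gives a deterministic $m<p$ for which the ensemble has smaller expected training error, with an explicit gap. Its proof, the only one we know, bounds several sums of selection probabilities and combines them through separate calculations for $k=1$ and $k\geq2$.

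Our aim is to prove that theorem more simply, with no loss in its constants or its range of parameters. We establish the following.
\begin{itemize}
\item The training error bound holds with the $(k+1)$st expected squared coefficient in place of the average over ranks $k+1,\ldots,2k$, and without assuming $p\geq2k$. The original theorem is an immediate consequence.
\item If the degrees of freedom of FS are concave in the number of steps, then the same $m$ also lowers prediction error, as in \citet{chen2025understanding}.
\end{itemize}

The proof is organized around the probability $\eta$ that a randomized run does not return the greedy model. Subsampling has a cost, because the best $k$ features are sometimes missed, and a benefit, because the next feature is sometimes selected. We bound the cost from above and the benefit from below in terms of the same $\eta$. The difference of the two bounds is a concave quadratic in $\eta$, and checking it at three points finishes the proof. In particular, we never need an upper bound on how often or how far a run strays from the greedy model.

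\section{Preliminaries}

\subsection{Setup and notation}

We observe $\by=\bbf+\boldsymbol{\varepsilon}\in\mathbb{R}^n$, where $\bbf$ is deterministic and the entries of $\boldsymbol{\varepsilon}$ are independent and identically distributed with mean zero and variance $\sigma^2>0$. The feature vectors $\bx_1,\ldots,\bx_p\in\mathbb{R}^n$ are fixed. Norms come from the inner product $\langle\mathbf{a},\mathbf{b}\rangle=\mathbf{a}^\top\mathbf{b}/n$, and $[p]=\{1,\ldots,p\}$.

\subsection{Algorithms}

\paragraph{Forward selection.}
FS starts from the empty model. Each step adds the unselected feature whose inclusion gives the smallest least squares residual, with ties broken by a fixed order. The fitted vector after $k$ steps is $\hat{\bbf}_k$, and $\hat{\bbf}_0=\mathbf{0}$.

\paragraph{Ensemble forward selection.}
A \emph{run} of randomized FS applies the same rule for $k$ steps, but each step chooses only among $m$ \emph{candidates}, drawn afresh as a uniform subset of the unselected features. If fewer than $m$ features remain, all of them are candidates. The EFS($k,m$) fit $\hat{\bbf}_{k,m}$ is the expectation, given $\by$, of the least squares fit produced by a run. Thus $\hat{\bbf}_{k,p}=\hat{\bbf}_k$.

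\subsection{Prediction error decomposition}

The degrees of freedom of a fit are $\df(\hat{\bbf})=\sigma^{-2}\sum_{i=1}^n\Cov(y_i,\hat f_i)$. All our fits satisfy $\|\hat{\bbf}\|\leq\|\by\|$, so their second moments are finite. Expanding $\|\boldsymbol{\varepsilon}+(\bbf-\hat{\bbf})\|^2$ gives the standard identity \citep{efron2004estimation}
\begin{equation}\label{eq:optimism}
\E\|\bbf-\hat{\bbf}\|^2+\sigma^2=\E\|\by-\hat{\bbf}\|^2+\frac{2\sigma^2}{n}\df(\hat{\bbf}).
\end{equation}

\section{Properties of \texorpdfstring{EFS($k,m$)}{EFS(k,m)} weights}
\label{sec:weights}

\subsection{\texorpdfstring{EFS($k,m$)}{EFS(k,m)} as reweighted OLS}

\begin{assumption}[Orthogonality]\label{ass:orth}
The vectors $\bx_1,\ldots,\bx_p$ are orthonormal.
\end{assumption}

This assumption is in force from now on. We begin with the rank representation used by \citet{chen2025understanding}. Sort the OLS coefficients $\hat\beta_j=\langle\by,\bx_j\rangle$ as $|\hat\beta_{(1)}|\geq\cdots\geq|\hat\beta_{(p)}|$, breaking ties as FS does, and call the corresponding feature $\bx_{(j)}$ \emph{rank $j$}.

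Adding rank $j$ to any model that lacks it lowers the training error by $\hat\beta_{(j)}^2$. Each step therefore selects the candidate of smallest rank, and the law of the sequence of selected ranks does not depend on $\by$. Let $w_j=w_j^{k,m,p}$ be the probability that a run selects rank $j$. These weights are deterministic and sum to $k$, and
\begin{equation}\label{eq:rep}
\hat{\bbf}_k=\sum_{j=1}^k\hat\beta_{(j)}\bx_{(j)},
\qquad
\hat{\bbf}_{k,m}=\sum_{j=1}^p w_j\hat\beta_{(j)}\bx_{(j)}.
\end{equation}
Put $a_j=\E[\hat\beta_{(j)}^2]$, so that $a_1\geq\cdots\geq a_p\geq0$. By \eqref{eq:rep} and orthogonality, the gap $G=\E\|\by-\hat{\bbf}_k\|^2-\E\|\by-\hat{\bbf}_{k,m}\|^2$ is a benefit minus a cost,
\begin{equation}\label{eq:gap}
G=\sum_{j=k+1}^p a_j\bigl\{1-(1-w_j)^2\bigr\}-\sum_{j=1}^k a_j(1-w_j)^2.
\end{equation}

\subsection{Bounds near the selection cutoff}

Let $k\geq1$ and $1\leq m\leq p-k$, so that every step has exactly $m$ candidates. The last step has $N=p-k+1$ unselected features, and it leaves a given one out of the candidate set with probability $q=1-m/N$. Define
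\[
\gamma_i=\frac{m}{p-i+1}\quad(1\leq i\leq k+1),
\qquad
u_j=\prod_{i=j}^k(1-\gamma_i)\quad(1\leq j\leq k),
\]
and note that $u_1\leq\cdots\leq u_k=q$. Let $\eta_l$ be the probability that one of the first $l$ steps selects a rank greater than $k$, with $\eta_0=0$. Then $\eta=\eta_k$ is the probability that a run and FS($k$) select different models.

\begin{lemma}[Selection probabilities]\label{lem:select}
For $k\geq1$ and $1\leq m\leq p-k$,
\begin{enumerate}[label=(\alph*)]
\item $1-w_j\leq u_j$ for $1\leq j\leq k$,
\item $w_{k+1}\geq(1-q)\eta$,
\item $\eta_l=u_l+(1-u_l)\eta_{l-1}$ for $1\leq l\leq k$, and in particular $\eta\geq q$.
\end{enumerate}
\end{lemma}

Part (b) bounds the benefit in terms of $\eta$. Because the same products $u_j$ appear in (a) and (c), the cost can be bounded in terms of $\eta$ too.

\begin{lemma}[Cost of subsampling]\label{lem:cost}
If $k\geq1$ and $N/2<m<N$, then $\sum_{j=1}^k u_j^2\leq q\eta$.
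\end{lemma}

Both lemmas are proved in Appendix~\ref{app:weights}.

\section{Main results}

We treat the two terms on the right of \eqref{eq:optimism} in turn.

\subsection{Expected training error}

Write $A=\frac1k\sum_{j=1}^k a_j$.

\begin{theorem}[Training error improvement]\label{thm:training}
Under Assumption~\ref{ass:orth}, let $1\leq k<p$, and suppose that $a_{k+1}>0$ and $N=p-k+1\geq\frac52A/a_{k+1}$. Then the deterministic integer
\[
m^\star=N-\left\lfloor\frac{2Na_{k+1}}{5A}\right\rfloor
\]
satisfies $1\leq m^\star\leq p-k$ and
\[
\E\|\by-\hat{\bbf}_{k,m^\star}\|^2\leq\E\|\by-\hat{\bbf}_k\|^2-\frac{a_{k+1}^2}{4A}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:training}. The original theorem follows with its exact constants.

\begin{corollary}[Theorem 4.1 of Chen, Klusowski, Tan, and Yu]\label{cor:original}
Under Assumption~\ref{ass:orth}, let $k\geq1$ and $p\geq2k$. Suppose that $B=\frac1k\sum_{j=k+1}^{2k}a_j>0$ and $p\geq10A/B$. Then some deterministic $m^\star<p$ satisfies
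\[
\E\|\by-\hat{\bbf}_{k,m^\star}\|^2\leq\E\|\by-\hat{\bbf}_k\|^2-\frac{B^2}{4A}.
\]
\end{corollary}

Indeed, $a_{k+1}\geq B$ and $N>p/2\geq5A/B\geq5A/a_{k+1}$, so Theorem~\ref{thm:training} applies and gives a gap of at least $B^2/(4A)$. The same reasoning shows that $10$ may be replaced by $5$.

\subsection{Degrees of freedom}\label{subsec:df}

The next statement is Theorem~4.2 of \citet{chen2025understanding}. It plays no part in Theorem~\ref{thm:training}. We prove it in Appendix~\ref{app:df} so that the conclusion about prediction error is also self-contained.

\begin{theorem}[Degrees of freedom improvement]\label{thm:df}
Under Assumption~\ref{ass:orth}, put $\Delta_j=\df(\hat{\bbf}_j)-\df(\hat{\bbf}_{j-1})$. For $0\leq k\leq p$ and $1\leq m\leq p$,
\[
\df(\hat{\bbf}_{k,m})=\sum_{j=1}^p w_j^{k,m,p}\Delta_j.
\]
If $j\mapsto\df(\hat{\bbf}_j)$ is concave on $\{0,\ldots,p\}$, this quantity is nondecreasing in $m$.
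\end{theorem}

\begin{corollary}[Prediction error improvement]\label{cor:prediction}
If the hypotheses of Theorem~\ref{thm:training} hold and $j\mapsto\df(\hat{\bbf}_j)$ is concave, then
\[
\df(\hat{\bbf}_{k,m^\star})\leq\df(\hat{\bbf}_k),
\qquad
\E\|\bbf-\hat{\bbf}_{k,m^\star}\|^2\leq\E\|\bbf-\hat{\bbf}_k\|^2-\frac{a_{k+1}^2}{4A}.
\]
\end{corollary}

\section{Further comparisons}

\paragraph{Comparison with the original proof.}
Several ingredients come from \citet{chen2025understanding}. They derive \eqref{eq:gap}, apply Chebyshev's sum inequality, and choose $m^\star$ by a rounding rule of the same form. They prove Lemma~\ref{lem:select}(a) by induction on the number of selections, use $u_l$ to bound the chance of selecting a rank greater than $k$ at step $l$, and observe that $\eta\geq q$. For $k=1$, they keep only the benefit at rank two and reach the same quartic that ends our proof.

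For $k\geq2$, they collect the benefit from all of the ranks $k+1,\ldots,2k$. This takes monotonicity of the weights, proved by an injection between paths, together with upper and lower bounds on $\sum_{j>k}w_j$, an upper bound on $\sum_{j>2k}w_j$, and the minimization of a rational function of two variables. Our new ingredients are Lemma~\ref{lem:select}(b) and Lemma~\ref{lem:cost}. With them, none of those steps is needed, and the calculation for one step serves for every $k$.

\paragraph{Comparison with random permutations.}
A run repeatedly removes the item at a random position of an ordered list. The $q$-shuffle of \citet{gnedin2010exchangeability} and the shifted permutations of \citet{pitman2019regenerative} are built in the same way, with other laws for the position. Lemma~\ref{lem:select}(c) says that $1-\eta=\prod_{l=1}^k(1-u_l)$, which is the analogue of the product formula for renewal probabilities in those models. We use no result from that theory.

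\section{Discussion}

The improvement found by \citet{chen2025understanding} is already supplied by the first feature that FS($k$) leaves out. Since $B\leq a_{k+1}\leq kB$ when $p\geq2k$, the gap guaranteed by Theorem~\ref{thm:training} is between $1$ and $k^2$ times the original one.

We have neither used nor reproved the other results of that paper, such as its logistic asymptotics for the weights and its sufficient condition for concavity. Like the original argument, ours relies on orthogonality, which keeps the ranking of the features fixed throughout a run.

\newpage
\appendix
\renewcommand{\thesection}{S.\arabic{section}}

\section{Proofs}

\subsection{Proofs for Section \ref{sec:weights}}\label{app:weights}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
Call a step a \emph{turn} for rank $j$ if $j$ is still unselected and every candidate has rank at least $j$. The turn \emph{succeeds} if $j$ is a candidate, in which case $j$ is selected. While $j$ is unselected, a failed turn removes a rank greater than $j$, and a step that is not a turn removes a rank smaller than $j$. So after $r$ failed turns, exactly $p-j+1-r$ of the ranks $j,\ldots,p$ remain. Given the past, and given that the current step is a turn, the candidates are a uniform $m$-subset of these ranks. Hence turn number $r+1$, whenever it occurs, succeeds with conditional probability $m/(p-j+1-r)$. This equals $\gamma_{j+r}$ for $j+r\leq k+1$.

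(a) At most $j-1$ steps remove a rank smaller than $j$. If a run misses $j$, its first $k-j+1$ turns must therefore all occur and all fail. This has probability at most $(1-\gamma_j)\cdots(1-\gamma_k)=u_j$.

(b) The first turn for $k+1$ is the first step that selects a rank greater than $k$. It occurs with probability $\eta$, and then succeeds with probability $\gamma_{k+1}\geq\gamma_k=1-q$.

(c) Suppose the first $l-1$ steps selected only ranks in $[k]$. Then $k-l+1$ of the $p-l+1$ remaining ranks lie in $[k]$, and step $l$ selects a rank greater than $k$ exactly when none of them is a candidate. Revealing them one at a time shows that this has probability $(1-\gamma_l)\cdots(1-\gamma_k)=u_l$. Thus $1-\eta_l=(1-\eta_{l-1})(1-u_l)$, which is the recurrence. At $l=k$ it gives $\eta\geq u_k=q$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
Put $b=N-m=qN$, so that $b+1\leq m$. For $2\leq l\leq k$, using $i-m\leq i-1$ and telescoping,
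\[
u_l=\frac bN\prod_{i=N+1}^{p-l+1}\frac{i-m}{i}
\leq\frac{b}{p-l+1}\leq\frac{b+1}{p-l+2}\leq\gamma_{l-1}.
\]
Hence $u_l(1-u_l)\geq u_l(1-\gamma_{l-1})=u_{l-1}$. Multiplying the recurrence in Lemma~\ref{lem:select}(c) by $u_l$ now gives
\[
u_l\eta_l\geq u_l^2+u_{l-1}\eta_{l-1}.
\]
Since $u_1\eta_1=u_1^2$, summing over $l$ yields $q\eta=u_k\eta_k\geq\sum_{l=1}^k u_l^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:training}}\label{app:training}

\begin{proof}
Put $t=a_{k+1}/A\in(0,1]$ and take $m=m^\star$. By hypothesis $2Nt/5\geq1$, and $z/2\leq\lfloor z\rfloor\leq z$ for $z\geq1$. Therefore
\[
q=\frac{\lfloor 2Nt/5\rfloor}{N}=ct\qquad\text{for some }c\in[1/5,2/5].
\]
In particular $0<q\leq c<1/2$, so $N/2<m<N$ and both lemmas apply.

The sequence $a_j$ is nonincreasing and $u_j^2$ is nondecreasing, so $\sum_{i<j\leq k}(a_i-a_j)(u_i^2-u_j^2)\leq0$. This rearranges to Chebyshev's sum inequality $\sum_{j\leq k}a_ju_j^2\leq A\sum_{j\leq k}u_j^2$. Together with Lemma~\ref{lem:select}(a) and Lemma~\ref{lem:cost}, it bounds the cost in \eqref{eq:gap} by
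\[
\sum_{j=1}^k a_j(1-w_j)^2\leq A\sum_{j=1}^k u_j^2\leq Aq\eta=a_{k+1}c\eta.
\]
All terms of the benefit are nonnegative, and we keep only the first. Lemma~\ref{lem:select}(b) gives $1\geq w_{k+1}\geq(1-c)\eta$, so
\[
G\geq a_{k+1}h(\eta),\qquad\text{where}\quad h(s)=1-\{1-(1-c)s\}^2-cs.
\]

The quadratic $h$ is concave, and
\[
h(0)=0,\qquad
h(c)=1-(1-c+c^2)^2-c^2>\frac14,\qquad
h(1)=1-c-c^2\geq\frac{11}{25}>\frac14.
\]
To verify the middle inequality, note that the square of a positive convex function is convex. The displayed quartic is thus concave in $c$, and its values at $c=1/5$ and $c=2/5$ are $159/625$ and $164/625$, both greater than $1/4$.

Concavity of $h$ now gives $h(s)\geq\frac14\min\{s/c,1\}$ on $[0,1]$. By Lemma~\ref{lem:select}(c), $ct=q\leq\eta\leq1$. Hence $h(\eta)\geq t/4$, and $G\geq a_{k+1}t/4=a_{k+1}^2/(4A)$.
\end{proof}

\subsection{Proofs for Section \ref{subsec:df}}\label{app:df}

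The following is the majorization argument of \citet{chen2025understanding}, with the coupling built for one cutoff at a time.

\begin{proof}[Proof of Theorem~\ref{thm:df}]
By \eqref{eq:rep}, $\hat{\bbf}_{k,m}=\sum_{j=1}^p w_j(\hat{\bbf}_j-\hat{\bbf}_{j-1})$ with deterministic weights. Applying the linear functional $\df$ and then summing by parts,
\[
\df(\hat{\bbf}_{k,m})=\sum_{j=1}^p w_j\Delta_j
=k\Delta_p+\sum_{l=1}^{p-1}(\Delta_l-\Delta_{l+1})(w_1+\cdots+w_l).
\]
Under concavity $\Delta_l\geq\Delta_{l+1}$, so it suffices to show that each partial sum of the weights is nondecreasing in $m$.

Fix $l$, and let $Z_r$ count the ranks in $[l]$ selected in the first $r$ steps. Then $Z_0=0$ and $\E Z_k=w_1+\cdots+w_l$. Given the past, the count rises by one at step $r+1$ with probability $\theta_m(r,Z_r)$, and otherwise stays the same. Here $\theta_m(r,z)$ is the probability that a uniform subset of size $\min\{m,p-r\}$, drawn from $p-r$ items, meets $l-z$ specified items. This is nondecreasing in $m$, since a uniform subset can be enlarged at random to a uniform subset of any greater size.

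Realize the counts for two sizes $m\leq m'$ from the same independent uniform variables $U_0,U_1,\ldots$ on $(0,1)$, by
\[
Z_{r+1}=Z_r+\mathbf{1}\{U_r\leq\theta_m(r,Z_r)\},
\qquad
Z'_{r+1}=Z'_r+\mathbf{1}\{U_r\leq\theta_{m'}(r,Z'_r)\}.
\]
If $Z_r<Z'_r$, one step cannot put $Z$ ahead. If $Z_r=Z'_r$, then $Z'$ rises whenever $Z$ does. Thus $Z_k\leq Z'_k$, and taking expectations completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:prediction}]
Theorem~\ref{thm:df} gives $\df(\hat{\bbf}_{k,m^\star})\leq\df(\hat{\bbf}_{k,p})=\df(\hat{\bbf}_k)$. Substitute this and Theorem~\ref{thm:training} into \eqref{eq:optimism}.
\end{proof}

\end{document}
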